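\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathcal D}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{Theor}{Theorem}
\newtheorem{Lemm}{Lemma}
\theoremstyle{remark}
\newtheorem{Remar}{Remark}
\begin{document}

\begin{center}
{\Large On the optimal Lebesgue type inequality\\ for the Haar--Fourier dictionary.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study $m$-term approximation in $\C^n$, $n$ a power of two, by the union of the Haar and Fourier bases. For $m\le\sqrt n/120$, two runs of the Orthogonal Greedy Algorithm followed by a selection step give an $m$-term approximant whose error is within a factor $O(m^{3/2})$ of the best. The exponent is optimal: for $m=\lfloor n^\alpha\rfloor$ with any fixed $0<\alpha<1/2$, the factor $m^{3/2-\eps}$ is NP-hard to achieve with $m$ terms. If $m$ may be as large as $n^{1/2+\eps}$, even the factor $2^n$ is NP-hard to achieve with $m$ terms.
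\end{abstract}

\section{Introduction.}

Greedy approximation is well understood for dictionaries of small coherence (see \cite{GMS}, \cite{Tr}, \cite{L}) and for dictionaries with the restricted isometry property (see \cite{Z}, \cite{CDD}). The union of the Haar and Fourier bases is the simplest model for signals that contain both jumps and oscillations, and it has neither property. The problem of finding good $m$-term approximations in this dictionary appears in Muthukrishnan's survey \cite{Mu}, where it is attributed to I.~Daubechies.\footnote{This attribution is quoted from memory. No proof below depends on it.} For $m=\lfloor n^\alpha\rfloor$, $0<\alpha<1/2$, we determine the exponent of the best approximation factor attainable in polynomial time, assuming P$\,\ne\,$NP.

A dictionary $\D$ is a set of unit vectors with dense span in a Hilbert space. It is {\it $M$-coherent} if $|\langle\phi,\psi\rangle|\le M$ for all distinct $\phi,\psi\in\D$. We write $\sigma_m(f)$ for the distance from $f$ to the set of linear combinations of $m$ elements of $\D$. A {\it Lebesgue type inequality} bounds the error of an algorithm by a multiple of $\sigma_m(f)$.

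{\sc Orthogonal Greedy Algorithm (OGA)} {\it Start from $f_0=f$. At step $k$ select $g_k\in\D$ maximizing $|\langle f_{k-1},g_k\rangle|$, and let $f_k$ be the component of $f$ orthogonal to $g_1,\dots,g_k$.}

Improving a result of A.C.~Gilbert, S.~Muthukrishnan and M.J.~Strauss \cite{GMS}, J.~Tropp \cite{Tr} proved the following.

{\bf Theorem A.} {\it If $\D$ is $M$-coherent and $1\le m\le1/(3M)$, then $\|f_m\|\le(1+6m)^{1/2}\sigma_m(f)$.}

E.~Livshitz \cite{L} made the factor constant by doubling the number of steps.

{\bf Theorem B.} {\it If $\D$ is an $M$-coherent dictionary in a real Hilbert space and $1\le m\le1/(20M)$, then $\|f_{2m}\|\le3\sigma_m(f)$.}

For exact representations in the union of the canonical and Fourier bases (``spikes and sines''), P.L.~Dragotti and Y.M.~Lu \cite{DL} went beyond the range of these theorems.

{\bf Theorem C.} {\it All representations of $f\in\C^n$ by $a$ spikes and $b$ sines with $ab<n/2$ can be found in polynomial time.}

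They also treat bases with short supports, such as the Haar basis with one level of decomposition. D.L.~Donoho and X.~Huo \cite{DH} studied exact representations by Meyer wavelets and sinusoids under sparsity conditions on each level. The general $m$-term problem is NP-hard \cite{N}, \cite{DMA}, and \c Civril \cite{Ci} proved hardness under coherence restrictions. In these hardness results the dictionary is part of the input.

Our dictionary is fixed. Let $n$ be a power of two and put $\e(\theta)=\exp(2\pi i\theta)$. We identify $\C^n$ with the space of functions on $\Z_n$, with the Euclidean norm. The {\it sines} are
$$e_\xi(t)=n^{-1/2}\e(\xi t/n),\qquad\xi\in\Z_n.$$
For a power of two $q\le n/2$ and $0\le t<q$, the Haar function $h_{q,t}$ of {\it level} $q$ equals $(q/n)^{1/2}$ on the left half of the interval $[tn/q,(t+1)n/q)$. It equals $-(q/n)^{1/2}$ on the right half and $0$ elsewhere. The {\it Haar--Fourier dictionary} $\D_n$ consists of all $h_{q,t}$ and all $e_\xi$. Since $|\langle h_{1,0},e_1\rangle|\ge2/\pi$, Theorems A and B say nothing about it. In the next three theorems $\sigma_m$ refers to $\D_n$, with complex coefficients.

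\begin{Theor}\label{T1}
Let $1\le m\le\sqrt n/120$ and $0\le l\le m$. A deterministic polynomial-time algorithm finds, for every $f\in\C^n$, a combination $G$ of at most $m+l$ elements of $\D_n$ such that
$$\|f-G\|\le C\,\frac{m^{3/2}}{(l+1)^{1/2}}\,\sigma_m(f),$$
where $C$ is an absolute constant.
\end{Theor}

\begin{Theor}\label{T2}
Fix $0<\alpha<1/2$ and $\eps>0$, and let $m=\lfloor n^\alpha\rfloor$. Given $f\in\C^n$, it is NP-hard to distinguish between
$$\sigma_m(f)\le m^{-3/2+\eps}\qquad\mbox{and}\qquad\sigma_m(f)\ge1.$$
This holds even if the real and imaginary parts of the entries of $f$ have $O(\log n)$ binary digits.
\end{Theor}

\begin{Theor}\label{T3}
Fix $\eps>0$ and a positive integer $c$. Given $n$, $m\le n^{1/2+\eps}$ and $f\in(\mathbb Q+i\mathbb Q)^n$, it is NP-hard to distinguish between $\sigma_m(f)\le2^{-n^c}$ and $\sigma_m(f)\ge1$.
\end{Theor}

The error of a given approximant can be evaluated in polynomial time. Hence, unless P$\,=\,$NP, the exponent $3/2$ in Theorem~\ref{T1} with $l=0$ cannot be lowered, and the exponent $1/2$ in the range of $m$ cannot be raised. With $2m$ terms the factor drops to $O(m)$, so under the same assumption extra terms give a polynomial gain. The lower bounds concern approximants with at most $m$ terms. We do not determine the best factor for $2m$ terms.

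The algorithm reduces the problem to two incoherent ones. It uses the constant factor in Theorem~B, since Theorem~A would lose a power of $m$. Differencing a step function to make it sparse is a standard device, and the trace bound (\ref{trace}) goes back to Donoho and Stark \cite{DS}. Dirac combs were used in \cite{AGNR} to produce signals with many sparse representations by spikes and sines. The sharp exponent in Theorem~\ref{T2} comes from Lemma~\ref{Lstair}: a staircase approximation to a sine is a combination of $O(m)$ Haar functions and lies within $O(m^{-3/2})$ of a combination of $O(m)$ sines.

\section{Preliminary lemmas.}

A vector is {\it $k$-sparse} if it has at most $k$ nonzero coordinates. For a coefficient vector $z$ we write $\Phi z=\sum_\phi z_\phi\phi$. For $\D_n$ we have $\|\Phi\|\le\sqrt2$.

\begin{Lemm}\label{Loga}
Let $\D$ be a finite $M$-coherent dictionary in a complex Hilbert space, and let $1\le k\le1/(40M)$. From a given $v$, at most $4k$ steps of OGA compute a $4k$-sparse vector $z'$ such that
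$$\|z'-z\|\le5\|v-\Phi z\|\quad\mbox{for every $k$-sparse }z.$$
\end{Lemm}
\begin{proof}
Regard the space as real, with the $M$-coherent dictionary $\D\cup i\D$. Then $\Phi z$ has at most $2k$ terms, and Theorem~B gives a $4k$-sparse $z'$ with $\|v-\Phi z'\|\le3\|v-\Phi z\|$. Hence $\|\Phi(z'-z)\|\le4\|v-\Phi z\|$. The Gram matrix of at most $5k$ elements of $\D$ has eigenvalues at least $1-5kM\ge7/8$, and $4\sqrt{8/7}<5$.
\end{proof}

On any cyclic group we put $\widehat u(\xi)=\langle u,e_\xi\rangle$, where the $e_\xi$ are the normalized sines of that group, and we call $\supp\widehat u$ the {\it spectrum} of $u$. We also put
$$\nabla u(t)=u(t)-u(t-1),\qquad\Var u=\sum_t|\nabla u(t)|.$$
The operator $\nabla$ multiplies each sine by a scalar, and $\|\nabla\|\le2$. If $P$ and $P'$ are the orthogonal projections onto the spans of $a$ spikes and of $b$ sines on $\Z_q$, then
\begin{equation}\label{trace}
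\operatorname{tr}(P'PP')=ab/q.
\end{equation}
In particular, the intersection of the two spans has dimension at most $ab/q$.

For a power of two $j\le n$, let $E_j$ be the operator of averaging over the $j$ dyadic intervals of length $n/j$. It is the orthogonal projection onto the span of $e_0$ and the Haar functions of levels less than $j$. Let $F_j$ be the orthogonal projection onto the span of the $e_\xi$ with $|\xi|<j$.

\begin{Lemm}\label{Lvar}
For $u\in\C^n$ and $0<|\xi|\le n/2$ we have
$$|\widehat u(\xi)|\le\frac{\sqrt n\,\Var u}{4|\xi|},\qquad
\max\{\|u-E_ju\|,\|u-F_ju\|\}\le\sqrt{n/j}\,\Var u.$$
\end{Lemm}
\begin{proof}
We have $|1-\e(-\xi/n)|\,|\widehat u(\xi)|\le n^{-1/2}\Var u$ and $|1-\e(-\xi/n)|\ge4|\xi|/n$. This gives the first inequality, and summing its square over $|\xi|\ge j$ gives the bound for $F_j$. If $V_i$ is the variation of $u$ inside the $i$th interval, then $\|u-E_ju\|^2\le(n/j)\sum_iV_i^2\le(n/j)(\Var u)^2$.
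\end{proof}

\begin{Lemm}\label{Lstair}
Let $a\le n$ be a power of two, $0<\xi\le a/2$, and let $J\ge1$ be an integer. The distance from $E_ae_\xi$ to the span of the sines $e_{\xi+ja}$, $|j|\le J$, is at most $3\xi/(a\sqrt J)$.
\end{Lemm}
\begin{proof}
On the $t$th interval, $E_ae_\xi$ equals $\gamma\,\e(\xi t/a)$, where $\gamma$ does not depend on $t$ and $|\gamma|\le n^{-1/2}$. Thus its spectrum lies in $\xi+a\Z$ and its variation is at most $2\pi\xi n^{-1/2}$. By Lemma~\ref{Lvar}, its Fourier coefficient at $\nu=\xi+ja$, $|\nu|\le n/2$, has modulus at most $\pi\xi/(2|\nu|)$. The square of the distance is therefore at most
$$\Big(\frac{\pi\xi}{2a}\Big)^2\,2\sum_{j>J}\frac1{(j-1/2)^2}\le\frac{\pi^2\xi^2}{2a^2J}.\qedhere$$
\end{proof}

For a level $q$, define the contraction $\Pi_q:\C^n\to\C^q$ by $(\Pi_qu)(t)=\langle u,h_{q,t}\rangle$. It sends the Haar functions of level $q$ to the spikes on $\Z_q$ and annihilates the other Haar functions.

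\begin{Lemm}\label{Llevel}
The vector $\Pi_qe_\xi$ is $c(\xi)$ times the sine on $\Z_q$ with frequency $\xi\bmod q$, for some scalar $c(\xi)$. If $q/2\le\xi<3q/2$, then $|c(\xi)|\ge1/5$.
\end{Lemm}
\begin{proof}
The function $h_{q,t}$ is the translate of $h_{q,0}$ by $tn/q$. This gives the first statement with $c(\xi)=\sqrt q\,\langle e_\xi,h_{q,0}\rangle$. Summing two geometric progressions, we obtain in the stated range
$$|c(\xi)|=\frac{2q\sin^2(\pi\xi/(2q))}{n\sin(\pi\xi/n)}\ge\frac q{\pi\xi}\ge\frac2{3\pi}.\qedhere$$
\end{proof}

\section{Notations.}

{\bf The algorithm.} Let $m\le\sqrt n/120$, and let $Q$ be the least power of two with $Q\ge(120m)^2$. Then $Q\le n$ and $\sqrt Q\le170m$. Haar functions of levels less than $Q$ are called {\it coarse}, and the others {\it fine}. Define
$$(Ru)(t)=(Q/n)^{1/2}\sum_{tn/Q\le t'<(t+1)n/Q}u(t'),\qquad t\in\Z_Q.$$
The operator $R$ is a contraction and is isometric on the range of $E_Q$. It annihilates the fine Haar functions and sends each sine to a multiple of a sine on $\Z_Q$.

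{\it Step 1.} Apply Lemma~\ref{Loga} with $k=3m$ to $\nabla Rf$ and the dictionary of spikes and sines on $\Z_Q$. Let $\Delta'$ be the spike part of the output. Let $x'$ be the unique combination of coarse Haar functions with
$$(\nabla Rx')(t)=\Delta'(t),\qquad1\le t\le Q-1.$$

{\it Step 2.} Apply Lemma~\ref{Loga} with $k=2m$ to $f-x'$ and the dictionary consisting of the fine Haar functions and all sines on $\Z_n$.

Both dictionaries are $Q^{-1/2}$-coherent, so the lemma applies. The Haar coefficients of $x'$ and the output of Step~2 together form a vector $\widetilde z$ indexed by $\D_n$.

For a power of two $j$ with $3(j-1)\le m$, let $L_j$ consist of the Haar functions of levels less than $j$ and the sines with $0<|\xi|<j$. Thus $|L_j|=3(j-1)$, and $L_1$ is empty.

\medskip
{\bf The hard instances.} We reduce from the NP-complete problem {\sc Exact Cover} \cite{K}. Given a $d\times K$ matrix $(b_{vu})$ of zeros and ones, it asks for $\chi\in\{0,1\}^K$ such that
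$$\sum_ub_{vu}\chi_u=1,\qquad1\le v\le d.$$
After adding zero columns we may assume that $K$ is a power of two, that $K\ge60d^2$, and that $K$ exceeds any prescribed constant. We index the columns by $\Z_K$.

Put $N=K^2$ and $\omega=\e(1/N)$. For $j\in\Z_N$ and $\beta\in\{0,1\}^{\Z_N}$ define
$$p(j)=4d+\sum_{v=1}^db_{v,\,j\bmod K}\,\omega^{vj},\qquad
p_0(j)=\frac1K\sum_{v=1}^d\omega^{vj},$$
$$X_\beta(j)=\beta_jp(j)-p_0(j).$$
Note that $3d\le|p(j)|\le5d$. Let
$$B=\big\{\nu\in\Z_N:\ \nu\bmod K\in\{0,\dots,d\}\big\}\setminus\{1,\dots,d\}.$$

Put $s=16N$, let $w\ge8Ns$ be a power of two, and put $q=Nw^2$. The subgroup $\Lambda=w\Z_q$ splits into $N$ {\it classes} of $w$ points each, the class of the point $wj$ being $j\bmod N$. For $X\in\C^N$, let $X^\sharp\in\C^q$ equal $X(j)$ on class $j$ and vanish off $\Lambda$. Summing a geometric progression over each class gives
\begin{equation}\label{comb}
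\widehat{X^\sharp}=(\widehat X)^\sharp.
\end{equation}

In class $j$ mark two disjoint sets $T_{j,0}$ and $T_{j,1}$ of $s$ points each. Define $g\in\C^q$ by
$$g=-p_0(j)\ \mbox{ on }T_{j,0},\qquad g=p(j)-p_0(j)\ \mbox{ on }T_{j,1},$$
and $g=0$ elsewhere. Let $A_0$ be the set of unmarked points of $\Lambda$, and let $B_0$ be the union of the classes that belong to $B$. The spikes at points of $A_0$ and the sines with frequencies in $B_0$ are called {\it free}.

\section{Main lemmas.}

\begin{Lemm}\label{Lcoef}
Let $1\le m\le\sqrt n/120$ and $f=\Phi z+r$, where $z$ is any $m$-sparse vector indexed by $\D_n$. For every power of two $j$ with $3(j-1)\le m$,
$$\Big(\sum_{\phi\notin L_j}|\widetilde z_\phi-z_\phi|^2\Big)^{1/2}\le C_1m^{3/2}j^{-1/2}\|r\|,$$
where $C_1$ is an absolute constant. In particular, every $m$-sparse $z$ satisfies
\begin{equation}\label{stab}
\|z\|\le C_1m^{3/2}\|\Phi z\|.
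\end{equation}
\end{Lemm}
\begin{proof}
Write $\Phi z=x+x_*+y$, where $x$, $x_*$ and $y$ collect the coarse Haar functions, the fine Haar functions and the sines. Put $\Delta=\nabla Rx$. Each coarse Haar function contributes at most three nonzero entries to $\Delta$. Hence
$$\nabla Rf=\Delta+\nabla Ry+\nabla Rr,$$
where $\Delta+\nabla Ry$ is a combination of at most $3m$ spikes and sines. Lemma~\ref{Loga} gives $\|\Delta'-\Delta\|\le10\|r\|$. The vector $\Delta'-\Delta$ is $15m$-sparse, so
$$\sum_t|\Delta'(t)-\Delta(t)|\le40\sqrt m\,\|r\|.$$
Put $u=x'-x$. Then $\nabla Ru=\Delta'-\Delta$ at all $t\ne0$, and the entries of $\nabla Ru$ sum to zero. Therefore $\Var(Ru)\le80\sqrt m\,\|r\|$, and
\begin{equation}\label{varu}
\sqrt n\,\Var u=\sqrt Q\,\Var(Ru)\le13600\,m^{3/2}\|r\|.
\end{equation}

The contribution of the coarse Haar functions outside $L_j$ to $\widetilde z-z$ has norm $\|u-E_ju\|$. To estimate the other coordinates, write
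$$f-x'=(x_*+y-F_ju)+\big(r-(u-F_ju)\big).$$
As $u$ has mean zero, $F_ju$ involves only sines from $L_j$. So the first bracket has at most $2m$ terms, and its coefficients at fine Haar functions and at sines outside $L_j$ are those of $z$. By Lemma~\ref{Loga}, the output of Step~2 differs from its coefficient vector by at most $5\|r\|+5\|u-F_ju\|$. Lemma~\ref{Lvar}, (\ref{varu}) and the inequality $j\le m$ now give the first statement.

For (\ref{stab}), take $f=0$, $r=-\Phi z$ and $j=1$. Then $\widetilde z=0$.
\end{proof}

\begin{Remar}
The power of $m$ in (\ref{stab}) is exact. Take $\xi=1$ in Lemma~\ref{Lstair}, with $a=J$ of order $m$, and note that $\|E_ae_1\|\ge2/\pi$ for $a\ge2$.
\end{Remar}

\begin{Lemm}\label{Lcover}
If an exact cover exists, then some $X_\beta$ has spectrum in $B$. Otherwise $\|X_\beta-Y\|\ge1$ for every $\beta$ and every $Y\in\C^N$ with spectrum in $B$.
\end{Lemm}
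\begin{proof}
Suppose first that $\beta_j=\chi_{j\bmod K}$ for some $\chi\in\{0,1\}^K$. A function of $j\bmod K$ has spectrum in $K\Z_N$. Hence all frequencies of $X_\beta$ are congruent to one of $0,\dots,d$ modulo $K$, and
$$\widehat{X_\beta}(v)=\sum_ub_{vu}\chi_u-1,\qquad1\le v\le d.$$
These numbers are integers, and they all vanish exactly when $\chi$ is an exact cover. This proves the first statement, and also the second for such $\beta$.

For any other $\beta$ there is $j$ with $\beta_j\ne\beta_{j+K}$. Suppose that $\|X_\beta-Y\|<1$ with $Y$ as in the lemma, and put $Z=Y+p_0$. Then $|Z(t)-\beta_tp(t)|<1$ for all $t$, so $|Z|\le6d$ and
$$|Z(j+K)-Z(j)|>3d-2\ge d.$$
On the other hand, $Z(j+Kt)=\sum_{v=0}^d\gamma_v\e(vt/K)$ for $t\in\Z_K$, with some coefficients $\gamma_v$. Parseval's identity gives $\sum_v|\gamma_v|^2\le(6d)^2$. Therefore
$$|Z(j+K)-Z(j)|\le\frac{2\pi d}K\sqrt{d+1}\cdot6d\le d,$$
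a contradiction.
\end{proof}

\begin{Lemm}\label{Lcomb}
{\rm(a)} If an exact cover exists, then there is $y\in\C^q$ with spectrum in $B_0$ and $\|y\|\le\sqrt q$ such that $g-y$ is supported on $A_0$ and $Ns$ further points.

{\rm(b)} If there is no exact cover, then every combination of spikes and sines on $\Z_q$ with fewer than $Ns+s$ non-free terms is at distance greater than $1/5$ from $g$.
\end{Lemm}
\begin{proof}
(a) Take $y=X_\beta^\sharp$ with $\beta$ from Lemma~\ref{Lcover}. By (\ref{comb}) its spectrum lies in $B_0$, and $\|y\|\le6d\sqrt{Nw}\le\sqrt q$. It agrees with $g$ off $\Lambda$ and on each set $T_{j,\beta_j}$.

(b) Put $\eta=1/5$. Suppose that $\|g-x-y\|\le\eta$, where
$$\supp x\subset A_0\cup U_1,\qquad\supp\widehat y\subset B_0\cup U_2,\qquad|U_1|+|U_2|<Ns+s\le w/4.$$
Let $P$ be the orthogonal projection onto functions supported in $\Lambda\cup U_1$, and let $P'$ be the one onto functions with spectrum in $\Lambda\cup U_2$. By (\ref{trace}),
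$$\operatorname{tr}(P'PP')\le\frac{(Nw+w/8)^2}{Nw^2}<N+\frac12.$$
By (\ref{comb}), the positive semidefinite operator $P'PP'$ is the identity on the $N$-dimensional space $\{X^\sharp:X\in\C^N\}$. So its norm on the orthogonal complement of that space is at most $1/2$.

Write $y=Y^\sharp+y'$, with $y'$ in this complement. Then $P'y'=y'$. The functions $g$, $x$ and $Y^\sharp$ vanish off $\Lambda\cup U_1$, so
$$\tfrac12\|y'\|^2\le\|(I-P)y'\|^2\le\eta^2.$$
Thus $\|y'\|\le\sqrt2\,\eta$ and $\|g-x-Y^\sharp\|\le3\eta$.

At a marked point outside $U_1$ we have $x=0$. The values of $g$ on $T_{j,0}$ and $T_{j,1}$ differ by at least $3>6\eta$, while $Y^\sharp$ is constant on their union. Hence, for every $j$, at least one of these two sets is contained in $U_1$. Since $|U_1|<Ns+s$, exactly one is. Let $T_{j,\beta_j}$ be the other, and choose in it a point outside $U_1$. Summing over the chosen points gives
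$$\|X_\beta-Y\|\le3\eta.$$

For each $\nu\notin B$, choose in class $\nu$ a frequency outside $U_2$. There $\widehat y=0$, so $\widehat{y'}=-\widehat Y(\nu)$ by (\ref{comb}). It follows that $Y$ is within $\sqrt2\,\eta$ of a function with spectrum in $B$. As $(3+\sqrt2)\eta<1$, this contradicts Lemma~\ref{Lcover}.
\end{proof}

Now let $n\ge2q$. Call $W\subset\D_n$ {\it admissible} if $\Pi_q$ sends each of its elements to a multiple, possibly zero, of a free spike or a free sine. Given such a set and numbers $\Gamma_\phi$, $\phi\in W$, put
\begin{equation}\label{signal}
f=\Phi z^0=\sum_{t\in\Z_q}g(t)h_{q,t}+\sum_{\phi\in W}\Gamma_\phi\phi.
\end{equation}
The vector $z^0$ has at most $|W|+2Ns$ nonzero coordinates. The first sum involves no element of $W$, so $z^0_\phi=\Gamma_\phi$ on $W$.

\begin{Lemm}\label{Ltransfer}
Suppose that there is no exact cover and that $W$ is admissible. If $z$ has fewer than $Ns+s$ nonzero coordinates outside $W$, then $\|f-\Phi z\|>1/5$.
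\end{Lemm}
\begin{proof}
By Lemma~\ref{Llevel}, $\Pi_q$ sends every element of $\D_n$ to a multiple of a spike or a sine. Hence $\Pi_q(f-\Phi z)$ is the difference between $g$ and a combination with fewer than $Ns+s$ non-free terms. Apply Lemma~\ref{Lcomb}(b) and $\|\Pi_q\|\le1$.
\end{proof}

\section{Proof of Theorem \ref{T1}.}

Let $j$ be the largest power of two with $3(j-1)\le l$. Then $j\ge(l+1)/6$. Compute $\widetilde z$ by Steps 1 and 2. Let $S'$ consist of $L_j$ and the $m$ elements outside $L_j$ with the largest values of $|\widetilde z_\phi|$. Let $G$ be the orthogonal projection of $f$ onto the span of $S'$. It has at most $m+l$ terms.

Write $f=\Phi z+r$, where $z$ is $m$-sparse and $\|r\|=\sigma_m(f)$, and put $S=\supp z$. The set $S''=S'\setminus(L_j\cup S)$ has at least as many elements as $S\setminus S'$. Each value of $|\widetilde z|$ on $S''$ is at least as large as each value on $S\setminus S'$, and $z=0$ on $S''$. With subscripts denoting restriction, we get
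$$\|z_{S\setminus S'}\|\le\|(z-\widetilde z)_{S\setminus S'}\|+\|(z-\widetilde z)_{S''}\|
\le\sqrt2\,\|(z-\widetilde z)_{\D_n\setminus L_j}\|.$$
By Lemma~\ref{Lcoef},
$$\|f-G\|\le\|r\|+\sqrt2\,\|z_{S\setminus S'}\|\le\big(1+2C_1m^{3/2}j^{-1/2}\big)\sigma_m(f).$$
This is the required inequality.

The algorithm makes $O(m)$ steps of OGA and solves one more least squares problem, so it uses polynomially many arithmetic operations. For rational input these can be performed exactly in the cyclotomic field $\mathbb Q(\e(1/n))$, which contains $i$ and $\sqrt2$. The bit complexity is then polynomial as well. $\square$

\section{Proof of Theorem \ref{T2}.}

We may assume that $\eps<1$. Take $w=8Ns$, fix an integer $\rho\ge3/\eps$, and put
$$a=q^\rho,\qquad J=a/q.$$
Let $n$ be the least power of two with $n^\alpha\ge4a$, and let $m=\lfloor n^\alpha\rfloor$. Then $4a\le m\le8a$, and $n$ is polynomial in the size of the {\sc Exact Cover} instance. Since $\alpha<1/2$, we have $3m\le\sqrt n/120$ when $K$ is large.

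Let $\widetilde B$ be the set of integers $\xi\in[q/2,3q/2)$ with $\xi\bmod q\in B_0$. We put into $W$ the following elements:
\begin{itemize}
\item all Haar functions of levels less than $a$, except those of level $q$;
\item the functions $h_{q,t}$ with $t\in A_0$;
\item the sines $e_{\xi+ja}$ with $\xi\in\widetilde B$ and $|j|\le J$.
\end{itemize}
Their number is at most $(a-Ns)+q(2J+1)\le4a-Ns$. Add arbitrary Haar functions of levels at least $a$ until $|W|=m-Ns$. Since $q$ divides $a$, the set $W$ is admissible. Define $f$ by (\ref{signal}) with all $\Gamma_\phi=m^2$.

{\it Suppose that there is no exact cover.} Assume that an $m$-sparse $z$ satisfies $\|f-\Phi z\|\le1/5$. The vector $z^0-z$ is $3m$-sparse, so (\ref{stab}) gives
$$\|z^0-z\|\le C_1(3m)^{3/2}/5<m^2$$
for large $K$. Hence $z_\phi\ne0$ for every $\phi\in W$, and $z$ has at most $Ns$ nonzero coordinates outside $W$. This contradicts Lemma~\ref{Ltransfer}. Thus $\sigma_m(f)\ge1/5$.

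{\it Suppose that an exact cover exists.} Take $y$ from Lemma~\ref{Lcomb}(a) and put
$$v=\sum_{\xi\in\widetilde B}\frac{\widehat y(\xi\bmod q)}{c(\xi)}\,e_\xi\in\C^n.$$
By Lemma~\ref{Llevel}, $\Pi_qv=y$, and the moduli of the coefficients of $v$ sum to at most $5\sqrt q\,\|y\|\le5q$. The function $E_av$ has mean zero and is a combination of Haar functions of levels less than $a$. Its coefficients at level $q$ are the numbers $y(t)$. Consequently
$$f-E_av-\sum_t\big(g(t)-y(t)\big)h_{q,t}\in\operatorname{span}W.$$
The last sum involves at most $Ns$ elements outside $W$. Therefore $\sigma_m(f)$ is at most the distance from $E_av$ to the span of $W$. By Lemma~\ref{Lstair},
$$\sigma_m(f)\le5q\cdot\frac{3\cdot(3q/2)}{a\sqrt J}\le23\,q^{5/2}a^{-3/2}=O\big(m^{-3/2+5\eps/6}\big).$$

Finally, replace $f$ by a binary approximation to $6f$ with error at most $m^{-2}$ in norm. The entries of $f$ are bounded by a power of $n$, so $O(\log n)$ digits suffice, and they can be computed in polynomial time. The function $\sigma_m$ is $1$-Lipschitz. For large $K$ the new signal therefore satisfies $\sigma_m\le m^{-3/2+\eps}$ if an exact cover exists, and $\sigma_m\ge1$ otherwise. $\square$

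\section{Proof of Theorem \ref{T3}.}

Let $w$ be the least power of two that is at least $\max\{8Ns,N^{1/\eps}\}$, and let $n=2q$. Let $W$ consist of the functions $h_{q,t}$ with $t\in A_0$ and the sines $e_\xi$ with $\xi\bmod q\in B_0$. This set is admissible. Put $m=|W|+Ns$. Then
$$m\le|W|+2Ns\le3Nw\le n^{1/2+\eps}.$$
Define $f$ by (\ref{signal}), taking for the $\Gamma_\phi$ the numbers $\Gamma,\Gamma^2,\dots,\Gamma^{|W|}$ with $\Gamma=n^{n^2}$.

{\it Suppose that an exact cover exists.} Take $y$ from Lemma~\ref{Lcomb}(a). By Lemma~\ref{Llevel}, the function $\sum_ty(t)h_{q,t}=\Pi_q^*y$ is orthogonal to every sine outside $W$, so it lies in the span of $W$. Hence $\sigma_m(f)=0$.

{\it Suppose that there is no exact cover.} Assume that an $m$-sparse $z$ satisfies $\|f-\Phi z\|\le1/5$, and put
$$D=W\setminus\supp z,\qquad S=\supp z^0\cup\supp z.$$
Then $|S|\le6Nw$. By Lemma~\ref{Ltransfer}, $z$ has at least $Ns+s$ nonzero coordinates outside $W$. Hence $|D|\ge s$.

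Let $S$ contain $a'$ Haar functions and $b'$ sines. Linear relations among the elements of $S$ correspond to functions $x$ lying in both spans. Such an $x$ has mean zero, so it is determined by $\nabla x$. The function $\nabla x$ is supported on a fixed set of at most $3a'$ points and lies in the span of the same $b'$ sines. By (\ref{trace}), the space of relations has dimension at most
$$\frac{3a'b'}n\le\frac{3(3Nw)^2}{2Nw^2}<s\le|D|.$$
It follows that some $\phi_0\in D$ lies outside the span of $S\setminus D$.

The vectors $\sqrt n\,\phi$, $\phi\in\D_n$, have entries in $\Z[\e(1/n)]$, and all their Galois conjugates have norm $\sqrt n$. By Hadamard's inequality, a minor formed from these vectors is an algebraic integer whose conjugates all have modulus at most $\Theta=n^{n/2}$. The product of the conjugates is a rational integer, so a nonzero minor has modulus at least $\Theta^{-n}$.

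Choose from $S\setminus D$ a basis of its span, append $\phi_0$, and multiply these columns by $\sqrt n$. Choose rows giving a nonzero square minor. Let $\psi(v)$ be this minor with the column $\sqrt n\,\phi_0$ replaced by $v$. The linear functional $\psi$ vanishes on $S\setminus D$ and has norm at most $\Theta$. The numbers $\mu_\phi=\psi(\sqrt n\,\phi)$, $\phi\in D$, are minors of the kind just described, and $\mu_{\phi_0}\ne0$. Since $z=0$ on $D$,
$$\Big|\sum_{\phi\in D}\mu_\phi\Gamma_\phi\Big|=\sqrt n\,|\psi(f-\Phi z)|\le\sqrt n\,\Theta.$$
Let $\Gamma^k$ be the largest power that occurs in this sum with a nonzero coefficient. The left side is then at least $\Theta^{-n}\Gamma^k-2\Theta\Gamma^{k-1}$. This is impossible, because $\Gamma>(2+\sqrt n)\Theta^{n+1}$. Thus $\sigma_m(f)\ge1/5$.

It remains to replace $f$ by a binary approximation to $6f$ with error at most $2^{-n^c}$ in norm. It has polynomially many digits and can be computed in polynomial time. $\square$

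\end{document}
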